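# The detection threshold of group testing with random allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study detection in group testing under the constant-column design, where every item joins $\Delta$ uniformly random tests. The task is to tell an instance with $k$ planted infected items from an instance with nothing planted. Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik (COLT 2022) found the statistical threshold of this task for the Bernoulli design. For the constant-column design their lower bound covers only low-degree polynomials, and the statistical threshold remained open.

We determine this threshold. With $k=n^{\theta+o(1)}$ infected items out of $n$ and $(c+o(1))k\ln(n/k)$ tests, it equals
$$c^*(\theta)=\min\left\{\frac1{\ln 2},\ \frac{[2-3\theta]_+}{2(1-\theta)\ln^2 2}\right\}.$$
We also find the limit law of the likelihood ratio, which gives the optimal error trade-off at the threshold itself. The proof compares random allocation with Poisson sampling, as Feldman and Shenfeld do for privacy amplification, but for an allocation conditioned on an exponentially unlikely event.

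## 1 Introduction

Group testing is a basic model of sparse inference. Among $n$ items an unknown set of $k$ is infected, and a test reports whether a chosen pool contains an infected item. Equivalently, one learns a monotone disjunction of $k$ variables from non-adaptive queries. The model is also a standard test case for gaps between statistical and computational limits.

The simplest way to form the pools is the *Bernoulli design*, which places each item in each test independently. The *constant-column design* instead places each item in exactly $\Delta$ random tests. It needs fewer tests for exact recovery at most sparsity levels [AJS19, CGHL19], but its tests are dependent, which complicates the analysis.

In either design, every item that appears in a negative test can be discarded. What remains is a set system in which the infected items cover all the tests. Coja-Oghlan et al. [CGHWZ22] asked when this system can be distinguished from one with no planted cover, and answered the question for the Bernoulli design. For the constant-column design they showed that the variance of the test sizes detects the planted cover when $c$ exceeds
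$$c_{\rm LD}=\frac{[2-3\theta]_+}{2(1-\theta)\ln^2 2},$$
and that low-degree polynomials fail below this value. Exhaustive search succeeds above the weak recovery threshold $c_{\inf}=1/\ln 2$.

These results do not decide whether detection is possible below both thresholds. Impossibility of recovery does not decide it either, since for large $\theta$ detection is easy where recovery is impossible. We know of no earlier lower bound against arbitrary distinguishers in this model, for any $c>0$.

The same two designs appear in differential privacy as *Poisson sampling* and *random allocation*. Feldman and Shenfeld [FS25] compare them by generating the allocation one step at a time, including each element with its posterior probability given the past. They show that this probability stays near a constant, so the steps behave like independent ones. We compare the same two schemes to resolve the detection problem.

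### 1.1 Our contribution

Our main result (Theorem 4.1) shows that two numbers govern the problem. One is the signal-to-noise ratio $\mu$ of the variance statistic. The other is the expected number $\nu$ of covers of size $k$ when nothing is planted. The total variation distance between the two hypotheses satisfies
$$\mathrm{TV}\to0\iff \mu+1/\nu\to0,\qquad\qquad \mathrm{TV}\to1\iff \mu+1/\nu\to\infty .$$
Between these extremes, the likelihood ratio converges to a log-normal variable or to a rescaled Poisson variable with log-normal intensity.

It follows that the threshold is $\min\{c_{\inf},c_{\rm LD}\}$. For $\theta$ above approximately $0.38$, detection has no statistical-computational gap. For smaller $\theta$, the region that is solvable but low-degree hard is $c_{\inf}<c<c_{\rm LD}$. We also obtain the limiting probability of exact recovery in the window where $\nu$ is constant and $\mu$ is bounded, and the detection threshold when no items are discarded.

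Our analysis bounds a second moment, which has to be computed up to a factor $1+o(1)$. A direct comparison with the Bernoulli design loses a factor $e^{o(M)}$, where $M$ is the number of positive tests. We therefore express the dominant terms through the posterior probability that one more test is covered, given that the previous tests are. The coarse comparison suffices to identify the limit of this probability, and the unknown prefactors cancel.

In [FS25] the posterior sampling rate stays near the prior rate. Here the conditioning lowers the average rate by a constant factor, and this factor determines the constant in $\mu$.

### 1.2 Related work

Detection in group testing was studied by Truong, Aldridge and Scarlett [TAS20] for the Bernoulli design. The closest work to ours is [CGHWZ22], from which we take the model and the variance statistic. That work also analyzes the second moment of the number of covers on the exponential scale, in order to rule out weak recovery below $c_{\inf}$. The possibility of detection above $c^*$ is thus not new. Our contributions are the converse and the limit laws. Other sharp results for this design, such as [CGHL19] and the recent analysis of threshold tests [HMR26], concern recovery.

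Lemma 3.2 resembles the posterior sampling device of [FS25], which builds on [EFMRTT19]. Several of our ingredients are standard:

- the conditional second moment method (e.g., [AV14]);
- ruling out nearby solutions through tests that contain a single infected item [CGHL19];
- the Stein–Chen characterization of the Poisson law [Che75];
- the $L^2$ argument behind small subgraph conditioning [Jan95];
- obtaining mixed Poisson limits by thinning [Kal75].

## 2 Preliminaries

### 2.1 Detection notions

An instance consists of sets $A_1,\dots,A_N\subseteq[M]$ of size $\Delta$, where $A_i$ lists the tests of item $i$. A *cover* is a set $S\subseteq[N]$ of size $k$ with $\bigcup_{i\in S}A_i=[M]$.

**Definition 2.1** ([CGHWZ22]). Under the *null law* $Q$, the sets $A_i$ are independent and uniform. Under the *planted law* $P$, a uniform $k$-set $S$ is chosen and the instance is drawn from $Q$ conditioned on $S$ being a cover.

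Let $p$ be the null probability that a given $k$-set is a cover, and let $Z$ count the covers. Then
$$\nu:=\mathbb E_QZ=\binom Nk p,\qquad L:=\frac{dP}{dQ}=\frac Z\nu .$$
The optimal trade-off between the two types of error is determined by the hockey-stick divergences
$$H_\tau(P\Vert Q):=\sup_E\,\bigl(P(E)-\tau Q(E)\bigr)=1-\mathbb E_Q\min\{L,\tau\},\qquad \tau\ge0. \tag{1}$$
The case $\tau=1$ is $\mathrm{TV}(P,Q)$.

### 2.2 Parameters

All limits are as $k\to\infty$. We assume throughout that, for some constant $a>0$,
$$\Delta=\Theta(\ln k),\qquad k\Delta/M\to\lambda\in(1,\infty),\qquad k^{1+a}\le N\le k^{1/a}. \tag{2}$$
In particular, $k=o(M)$ and $M=o(N)$. Let $x>0$ solve $x/(1-e^{-x})=\lambda$, and set
$$q=e^{-x},\qquad z=1-q=\frac x\lambda,\qquad \kappa=\lambda\ln\frac1z-\lambda q,\qquad I=\ln\frac1z-\kappa,\qquad \mu=\lambda q\,\frac kN\sqrt{\frac M2}.$$

The *standard scaling* of [CGHWZ22] describes what is left of a design with $(c+o(1))k\ln(n/k)$ tests after the negative tests and their items are removed. For $\theta\in(0,1)$ and $0<c<1/\ln^22$, it is
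$$k=n^{\theta+o(1)},\quad \Delta=(c\ln2+o(1))\ln\tfrac nk,\quad M=\left(\tfrac c2+o(1)\right)k\ln\tfrac nk,\quad N=n^{1-(1-\theta)c\ln^22+o(1)}.$$
This satisfies (2) with $\lambda=2\ln2$, so that $z=q=1/2$ and $I=2\ln2\,(1-\ln2)$.

### 2.3 Sampling schemes

We use two laws for the tests of $j\le k$ items.

1. Under *random allocation* $\mathcal A_j$, each item independently chooses a uniform $\Delta$-subset of $[M]$.
2. Under *Poisson sampling* $\mathcal B_j$, each item joins each test independently with probability $x/k$.

Let $C_u$ be the event that tests $1,\dots,u$ are all covered, and let $h_j(u)=\mathcal A_j(C_u)$. Thus $p=h_k(M)$. For $u<M$, the *posterior probability* that the next test is covered is
$$\rho_j(u):=\mathcal A_j(C_{u+1}\mid C_u)=\frac{h_j(u+1)}{h_j(u)} .$$

## 3 General reduction

We reduce the conditioned allocation to Poisson sampling at two levels of precision. The first is the exponential scale. Proofs omitted from this section are in Appendix A.

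**Lemma 3.1** (Coarse comparison).

(a) Uniformly over $j\le k$ and events $E$, we have $\mathcal A_j(E)\le e^{(j/k)(\kappa+o(1))M}\,\mathcal B_j(E)$.

(b) If $j/k\to1$ and $u/M\to1$, then $h_j(u)=e^{-(I+o(1))M}$. Moreover, $\mathcal A_j(E\mid C_u)\le e^{o(M)}\,\mathcal B_j(E\mid C_u)$ uniformly over $E$.

The tests are independent under $\mathcal B_j(\cdot\mid C_u)$. Part (b) and Hoeffding's inequality therefore give the following *concentration property*. Take a sum, over the tests, of uniformly bounded functions of their membership lists. For fixed $\delta>0$, under $\mathcal A_j(\cdot\mid C_u)$ this sum is within $\delta M$ of its mean under $\mathcal B_j(\cdot\mid C_u)$, except with probability $e^{-\Omega(M)}$.

We next use this property to determine the posterior probability up to $o(1)$.

**Lemma 3.2** (Posterior probability). If $j/k\to1$, $u/M\to1$ and $u<M$, then $\rho_j(u)\to z$.

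*Proof.* Work under $\mathcal A_j(\cdot\mid C_u)$. Let $w_i$ be the number of tests in $[u]$ that contain no item other than $i$. Given the sets of the other items, $A_i$ is uniform among the $\Delta$-sets containing these $w_i$ tests. So the posterior sampling probability of item $i$ for test $u+1$ is
$$\pi_i=\frac{\Delta-w_i}{M-w_i}\le\frac\Delta M .$$

The sum $\sum_iw_i$ counts the tests in $[u]$ with exactly one item. Under $\mathcal B_j(\cdot\mid C_u)$, each test in $[u]$ has this property with probability $xq/z+o(1)=\lambda q+o(1)$. The concentration property gives
$$\sum_i\pi_i=(1+o(1))\,\frac{j\Delta-\sum_iw_i}{M}\longrightarrow\lambda-\lambda q=x$$
in probability. The sum is bounded, so it also converges in $L^1$.

Let $D$ be the number of items in test $u+1$, and let $D_i$ be that number without item $i$. For each fixed $d\ge0$,
$$(d+1)\Pr(D=d+1)\overset{\rm(i)}=\sum_i\mathbb E\bigl[\pi_i\mathbf 1\{D_i=d\}\bigr]\overset{\rm(ii)}=\mathbb E\Bigl[\mathbf 1\{D=d\}\sum_i\pi_i\Bigr]+o(1)=x\Pr(D=d)+o(1).$$
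Step (i) sums over the items in the test and conditions on the remaining items. The error in step (ii) is at most $\sum_i\mathbb E\pi_i^2\le k\Delta^2/M^2=o(1)$.

Since $\mathbb ED\le k\Delta/M$, the laws of $D$ are tight. The recursion forces every limit law to be $\mathrm{Poi}(x)$. Hence $\rho_j(u)=\Pr(D\ge1)\to z$. ∎

We now apply this to the joint law of $\ell$ planted items. If they leave $U$ tests uncovered, their density with respect to $\mathcal A_\ell$ is $\varphi_\ell=h_{k-\ell}(U)/p$. Define
$$r(\ell)=\mathbb E_{\mathcal A_\ell}\varphi_\ell^2,\qquad \gamma_\ell=\binom\ell2\frac{\Delta^2}M .$$
Two $k$-sets sharing $\ell$ items are both covers with null probability $p^2r(\ell)$.

**Lemma 3.3** (Reduction to collisions). There is a constant $\alpha_0>0$ such that $r(\ell)\le(2/z)^{\gamma_\ell}$ for all large $k$ and all $\ell\le\alpha_0k$. If $\gamma_\ell\to\gamma<\infty$, then $r(\ell)\to e^{q^2\gamma}$.

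*Proof.* Let $K=\ell\Delta-|A_1\cup\dots\cup A_\ell|$ count the collisions. Then $U=M-\ell\Delta+K$. Since $\varphi_\ell$ has mean one,
$$\varphi_\ell=\frac{R(K)}{\mathbb ER(K)},\qquad\text{where}\quad R(t):=\prod_{i=0}^{t-1}\rho_{k-\ell}(M-\ell\Delta+i). \tag{3}$$

Lemma 3.2 holds along every admissible sequence. So there is an $\alpha_0>0$ for which all factors in (3) lie in $[z/2,1]$ whenever $\ell\le\alpha_0k$ and $k$ is large. Also $K\le\sum_{i<j}|A_i\cap A_j|$, so $\mathbb EK\le\gamma_\ell$. Jensen's inequality gives $\mathbb ER(K)\ge(z/2)^{\gamma_\ell}$, and thus $r(\ell)\le\max\varphi_\ell\le(2/z)^{\gamma_\ell}$.

If $\gamma_\ell\to\gamma$, then $\ell=o(k)$, so $R(t)\to z^t$ for each fixed $t$. By Claim A.1, $K$ converges in law to $\mathrm{Poi}(\gamma)$. As $R\le1$,
$$r(\ell)\to\frac{e^{\gamma(z^2-1)}}{e^{2\gamma(z-1)}}=e^{q^2\gamma}.\qquad∎$$

## 4 Detection bounds

### 4.1 Limit of the likelihood ratio

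Every parameter sequence has a subsequence on which $\mu$ and $\nu$ converge in $[0,\infty]$, so the following theorem covers all cases.

**Theorem 4.1.** Assume (2).

(a) If $\mu\to\infty$ or $\nu\to0$, then $\mathrm{TV}(P,Q)\to1$.

(b) Suppose $\mu\to\mu_0<\infty$ and $\nu\to\nu_0\in(0,\infty]$. Let $W=e^{\mu_0X-\mu_0^2/2}$, where $X$ is standard normal. Under $Q$, the likelihood ratio $L$ converges in law to
$$L_\infty=\begin{cases}W,&\nu_0=\infty,\\[2pt] \mathrm{Poi}(\nu_0W)/\nu_0,&\nu_0<\infty.\end{cases}$$
Consequently $H_\tau(P\Vert Q)\to1-\mathbb E\min\{L_\infty,\tau\}$ for every $\tau\ge0$.

The variable $L_\infty$ has mean one, so the limiting distance in (b) is less than one. It is zero exactly when $\mu_0=0$ and $\nu_0=\infty$. Passing to subsequences gives the two equivalences of Section 1.1.

When $\nu_0=\infty$, the trade-off is that of testing $\mathcal N(0,1)$ against $\mathcal N(\mu_0,1)$, and Lemma 4.6 shows that the variance statistic attains it. When $\mu_0=0$ and $\nu_0<\infty$, the trade-off is that of testing $\mathrm{Poi}(\nu_0)$ against $1+\mathrm{Poi}(\nu_0)$.

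We first derive the consequences of the theorem and then prove it in Sections 4.3 and 4.4.

### 4.2 Asymptotic thresholds

**Corollary 4.2.** In the standard scaling, $\mathrm{TV}(P,Q)\to0$ if $c<c^*(\theta)$, and $\mathrm{TV}(P,Q)\to1$ if $c>c^*(\theta)$.

*Proof.* By Lemma 3.1(b),
$$\ln\nu=k\ln(N/k)-IM+o(M)=(1-c\ln2+o(1))\,k\ln(n/k).$$
Also $\mu=n^{3\theta/2-1+(1-\theta)c\ln^22+o(1)}$. Now apply Theorem 4.1. ∎

The two branches of $c^*$ meet at $\theta=2(1-\ln2)/(3-2\ln2)\approx0.38$. The Poisson limit also describes exact recovery at the critical point.

**Corollary 4.3.** If $\mu\to\mu_0<\infty$ and $\nu\to\nu_0\in(0,\infty)$, the optimal probability of recovering the planted set tends to $(1-\mathbb Ee^{-\nu_0W})/\nu_0$.

*Proof.* The posterior is uniform over the covers. The optimal probability is therefore $\mathbb E_P[1/Z]=Q(Z\ge1)/\nu$, and Theorem 4.1(b) gives its limit. ∎

One can also keep the whole design, with $n$ items and $m=(c+o(1))k\ln(n/k)$ tests, in the spirit of [TAS20]. Take $k,\Delta,c$ as in the standard scaling. Let $P'$ be the joint law of the design and the test outcomes, and let $Q'$ be the product of its two marginals.

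**Corollary 4.4.** Let $c^\sharp=\min\bigl\{\frac1{\ln2},\frac{[1-2\theta]_+}{(1-\theta)\ln^22}\bigr\}$. Then $\mathrm{TV}(P',Q')\to0$ if $c<c^\sharp$, and $\mathrm{TV}(P',Q')\to1$ if $c>c^\sharp$.

This threshold can be lower because the number of surviving items now carries information. Appendix B proves this corollary and the next two lemmas.

### 4.3 Truncated second moment and the Gaussian limit

The first lemma bounds the second moment after a small fraction of the covers is discarded.

**Lemma 4.5** (Truncated second moment). Suppose $\mu\to\mu_0<\infty$, $\liminf\nu>0$, and $(\ln\nu)/M\to\eta\ge0$. One can designate certain covers as *good* so that the following holds. If $\tilde Z$ counts the good covers and $Y_\ell$ counts the ordered pairs of good covers sharing $\ell$ items, then
$$\mathbb E_Q\tilde Z=(1-o(1))\nu,\qquad \sum_{\ell\le\sqrt k}\mathbb E_QY_\ell\le(e^{\mu_0^2}+o(1))\nu^2,\qquad \sum_{\sqrt k<\ell<k}\mathbb E_QY_\ell=O(\nu^2/k).$$

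The second lemma identifies the statistic responsible for the factor $e^{\mu_0^2}$. Let $\xi_{ij}=|A_i\cap A_j|-\Delta^2/M$ and $\sigma^2=\mathbb E_Q\xi_{12}^2$, and define
$$G=-\frac{1}{\sigma\sqrt{\binom N2}}\sum_{i<j}\xi_{ij}.$$
This is an affine function of the empirical variance of the test sizes.

**Lemma 4.6** (Variance statistic). Under $Q$, $G$ converges in law to $\mathcal N(0,1)$. Under $P$, we have $G=G'+(1+o_P(1))\mu$, where $G'$ converges in law to $\mathcal N(0,1)$.

*Proof of Theorem 4.1(a).* If $\mu\to\infty$, use the event $\{G>\mu/2\}$. If $\nu\to0$, use the event $\{Z\ge1\}$, which has probability one under $P$ and at most $\nu$ under $Q$. ∎

*Proof of Theorem 4.1(b) for $\nu_0=\infty$.* The sequence $(\ln\nu)/M$ is bounded, so it suffices to treat subsequences on which it converges. Put $\tilde L=\tilde Z/\nu$. Since $Y_k=\tilde Z$, Lemma 4.5 gives
$$\mathbb E_Q|L-\tilde L|\to0,\qquad \limsup\mathbb E_Q\tilde L^2\le e^{\mu_0^2}=\mathbb EW^2 .$$
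For bounded continuous $f$, Lemma 4.6 gives
$$\mathbb E_Q[\tilde Lf(G)]=\mathbb E_Pf(G)+o(1)\to\mathbb Ef(X+\mu_0)=\mathbb E[Wf(X)].$$
Expanding the square, we obtain
$$\limsup\mathbb E_Q\bigl(\tilde L-f(G)\bigr)^2\le\mathbb E\bigl(W-f(X)\bigr)^2 .$$
Take $f(t)=\min\{e^{\mu_0t-\mu_0^2/2},B\}$ and let $B\to\infty$. It follows that $\tilde L$, and hence $L$, converges in law to $W$. The claim about $H_\tau$ follows from (1). ∎

### 4.4 Poisson limit

For finite $\nu_0$, we enlarge the instance until the previous case applies, and then delete items at random.

*Proof of Theorem 4.1(b) for $\nu_0<\infty$.* Let $t=\ln\ln k$ and $N'=\lceil N(1+t/k)\rceil$. Draw a null instance with $N'$ items and keep a uniform subset of $N$ of them. The result has law $Q$. A given set of $v=O(k)$ items is kept with probability
$$\prod_{i=0}^{v-1}\frac{N-i}{N'-i}=e^{-vt/k+o(1)}. \tag{4}$$
Let $s=e^{-t+o(1)}$ be this probability for $v=k$.

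The large instance has parameters $\nu'=\nu/s\sim\nu_0\ln k$ and $\mu'\to\mu_0$. By the previous case, its number $\tilde Z'$ of good covers satisfies $\tilde Z'/\nu'\to W$ in law. By Lemma 4.5, with probability $1-O(\nu'^2/k)=1-o(1)$ any two distinct good covers share at most $\sqrt k$ items. The expected number of covers that are kept but are not good is $s\cdot o(\nu')=o(1)$.

Fix a sequence of large instances with this overlap property and with $\tilde Z'/\nu'\to w$. For fixed $d$, the union of any $d$ distinct good covers has $dk-O(\sqrt k)$ items. By (4), they are all kept with probability $(1+o(1))s^d$. The $d$-th factorial moment of the number of good covers kept therefore tends to $(\nu_0w)^d$. Hence this number converges in law to $\mathrm{Poi}(\nu_0w)$.

Averaging over the large instance, using a Skorokhod representation, shows that $Z$ converges in law to $\mathrm{Poi}(\nu_0W)$. The claim about $H_\tau$ again follows from (1). ∎

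## 5 Discussion

In the constant-column design, whenever detection with vanishing error is possible, it can be done by combining the variance statistic with a search for a cover. Below $c_{\inf}$ the variance statistic alone is asymptotically optimal, even among distinguishers with unbounded running time.

Our results assume noiseless tests and $\Delta=\Theta(\ln k)$, and they give no rates of convergence. They do not prove computational hardness for $c_{\inf}<c<c_{\rm LD}$, where the evidence remains the low-degree bound of [CGHWZ22].

## A Missing proofs from Section 3

*Proof of Lemma 3.1.* The law $\mathcal A_j$ is $\mathcal B_j$ conditioned on every item joining exactly $\Delta$ tests. This event has probability $\beta^j$, where $\beta=\Pr(\mathrm{Bin}(M,x/k)=\Delta)$. By Stirling's formula,
$$\ln\beta=\Delta\ln\frac{eMx}{k\Delta}-\frac{Mx}k+o(\Delta)=-(\kappa+o(1))\frac Mk .$$
This proves (a).

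In the setting of (b) we have $\mathcal B_j(C_u)=z^Me^{o(M)}$. Part (a) then gives
$$\mathcal A_j(E\cap C_u)\le e^{-(I+o(1))M}\,\mathcal B_j(E\mid C_u).$$
It remains to prove $h_j(u)\ge e^{-(I+o(1))M}$.

A uniform $\Delta$-set can be coupled to contain $\Delta$ independent uniform tests. So $h_j(u)\ge h_j(M)$, and the latter is at least the probability that $t=j\Delta$ independent balls occupy all $M$ bins.

Choose $x'\to x$ with $x'/(1-e^{-x'})=t/M$. The bin loads are independent $\mathrm{Poi}(x')$ variables conditioned to sum to $t$. The occupancy probability thus equals
$$\frac{(1-e^{-x'})^M\,\Pr(D_1+\dots+D_M=t)}{\Pr(\mathrm{Poi}(Mx')=t)},$$
where the $D_i$ are independent $\mathrm{Poi}(x')$ variables conditioned to be positive. Their sum has mean $t$, and $x'$ stays in a compact subset of $(0,\infty)$. The local limit theorem therefore gives $\Pr(\sum_iD_i=t)=\Theta(M^{-1/2})$. The denominator is $e^{-(\kappa+o(1))M}$ by Stirling's formula. The ratio is $e^{(\ln z+\kappa+o(1))M}=e^{-(I+o(1))M}$. ∎

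**Claim A.1.** If $\gamma_\ell\to\gamma<\infty$, then under $\mathcal A_\ell$ the collision count $K$ converges in law to $\mathrm{Poi}(\gamma)$.

*Proof.* The hypothesis implies $\ell\Delta=O(\sqrt M)$. Draw the $\ell\Delta$ memberships one at a time, item by item. Suppose that $K'$ collisions have occurred so far and item $i$ has chosen $b$ tests. Its next choice is a collision with probability
$$\frac{(i-1)\Delta-K'}{M-b}=\frac{(i-1)\Delta}M+O\!\left(\frac{K'}M+\frac{\ell\Delta^2}{M^2}\right).$$
Since $\mathbb EK'\le\gamma_\ell$, the collision indicators can be coupled to independent Bernoulli variables with means $(i-1)\Delta/M$. The coupling fails with probability $O(\ell\Delta\gamma_\ell/M+\ell^2\Delta^3/M^2)=o(1)$. These means are uniformly $o(1)$ and sum to $\gamma_\ell$, which gives the Poisson limit. ∎

## B Missing proofs from Section 4

### B.1 Proof of Lemma 4.5

For a set $T$ of items, let $U_T$ be the number of tests containing no item of $T$. Put $u(\alpha)=(q^\alpha-q)/z$. A cover $S$ is *good* if both of the following hold:

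- **(G1)** $U_T\ge(u(|T|/k)-\delta)M$ for every $T\subseteq S$.
- **(G2)** If $\eta=0$, then $U_{S\setminus\{i\}}\ge\varepsilon\Delta$ for every $i\in S$.

The proof uses small positive constants, chosen in the order $\varepsilon,\alpha_1,\alpha_2,\delta$.

**Most covers are good.** Condition on $S$ being a cover. Under $\mathcal B_k(\cdot\mid C_M)$, each test misses $T$ with probability $u(|T|/k)+o(1)$, uniformly in $T$. By the concentration property, (G1) fails with probability at most $2^ke^{-\Omega(M)}=o(1)$, for any fixed $\delta$.

For (G2), assume $\eta=0$. Then Lemma 3.1(b) gives $\ln(N/k)=(I/\lambda+o(1))\Delta$. Since $\mu$ is bounded, $\ln(N/k)\ge\frac12\ln k-O(1)$. Hence
$$\ln k\le(2I/\lambda+o(1))\Delta. \tag{5}$$
Using $1/\lambda=z/\ln(1/q)$ and the inequality $(1-t)/\ln(1/t)<(1+t)/2$ for $t\in(0,1)$, we get
$$\frac{I}{\lambda\ln(1/z)}=\frac q{\ln(1/z)}+\frac z{\ln(1/q)}-1<\frac{1+z}2+\frac{1+q}2-1=\frac12 . \tag{6}$$

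Fix $i\in S$ and its set $A_i$. The other $k-1$ items are now conditioned only to cover the $M-\Delta$ tests outside $A_i$. Let $w=\lfloor\varepsilon\Delta\rfloor$. If (G2) fails at $i$, they also cover some $\Delta-w$ tests of $A_i$. By Lemma 3.2, this has probability at most
$$\binom\Delta w\frac{h_{k-1}(M-w)}{h_{k-1}(M-\Delta)}=\binom\Delta w(z+o(1))^{\Delta-w}.$$
By (5) and (6), this is $o(1/k)$ when $\varepsilon$ is small enough. A union bound over $i$ completes the proof that $\mathbb E_Q\tilde Z=(1-o(1))\nu$.

**Overlaps.** Let $J$ be the overlap of two independent uniform $k$-subsets of $[N]$, and let $\omega(\ell)=\Pr(J=\ell)$. Its mean is $\bar\ell=k^2/N=O(k/\sqrt M)$, and
$$\omega(\ell)\le\binom k\ell\left(\frac kN\right)^\ell\le\left(\frac{e\bar\ell}{\ell}\right)^\ell. \tag{7}$$
We use two bounds on $\mathbb E_QY_\ell$. Ignoring goodness gives
$$\mathbb E_QY_\ell\le\nu^2\omega(\ell)\,r(\ell). \tag{8}$$
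For the second bound, let $h^*_\ell$ be the largest possible value of $h_{k-\ell}(U_T)$ over subsets $T$ of size $\ell$ of a good cover. Conditioning on the first cover of the pair gives
$$\mathbb E_QY_\ell\le\nu\binom k\ell\binom{N-k}{k-\ell}h^*_\ell=\nu^2\omega(\ell)\,\frac{h^*_\ell}p. \tag{9}$$
Let $\ell_1=\lceil Bk/\sqrt M\rceil$, with a constant $B>0$ large enough that $\ell_1\ge e^3\bar\ell$. Then $\ell_1=\Theta(\sqrt{k/\ln k})$. We split the overlaps into four ranges.

**Range 1: $\ell\le\ell_1$.** Here $\gamma_\ell$ is bounded, so Lemma 3.3 gives $r(\ell)=e^{q^2\gamma_\ell}+o(1)$ uniformly.

We claim that $q^2\gamma_J\to\mu_0^2$ in probability. Note that $q^2\bar\ell^{\,2}\Delta^2/(2M)\sim\mu^2$. If $\mu_0>0$, then $\bar\ell\to\infty$, and $J/\bar\ell\to1$ in probability because $\operatorname{Var}J\le\bar\ell$. If $\mu_0=0$, then $\mathbb E\gamma_J\le\bar\ell^{\,2}\Delta^2/(2M)\to0$.

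By (8) and bounded convergence, this range contributes at most $(e^{\mu_0^2}+o(1))\nu^2$.

**Range 2: $\ell_1<\ell\le\alpha_1k$.** Take $\alpha_1\le\alpha_0$. By (7) and Lemma 3.3, there is a constant $C$ such that
$$\omega(\ell)r(\ell)\le\exp\left(-\ell\left[\ln\frac{\ell}{e\bar\ell}-\frac{C\ell\Delta}k\right]\right).$$
If $\ell\le k^{0.9}$, the bracket is at least $2-o(1)$. Otherwise it is at least $0.4\ln k-C\alpha_1\Delta$, which exceeds $1$ for small $\alpha_1$ and large $k$. By (8), this range contributes $O(\nu^2e^{-\ell_1})=O(\nu^2/k)$.

**Range 3: $\ell=k-j$ with $1\le j\le\alpha_2k$.** Suppose first that $\eta>0$. By (9), the contribution is at most $\nu\,2^kN^{\alpha_2k}$. Since $k\ln N=O(M)$, for small $\alpha_2$ this is at most $\nu e^{\eta M/2}=O(\nu^2/k)$.

Now suppose that $\eta=0$. In a cover $S$, the tests counted by $U_{S\setminus\{i\}}$ are disjoint for different $i$. So (G2) gives $U_T\ge\varepsilon j\Delta$. A union bound over assignments of tests to items gives $h_j(v)\le(j\Delta/M)^v$ for every $v$. For $\alpha_2<1/(2\lambda)$, bound (9) therefore yields
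$$\mathbb E_QY_{k-j}\le\nu\left[kN(2\lambda\alpha_2)^{\varepsilon\Delta}\right]^j .$$
By (2), the bracket is at most $1/k$ for small $\alpha_2$. The contribution is $O(\nu/k)=O(\nu^2/k)$.

**Range 4: $\alpha=\ell/k\in[\alpha_1,1-\alpha_2]$.** Put $y=q^{1-\alpha}\in(q,1)$. Lemma 3.1(a) and (G1) give, uniformly in this range,
$$\frac{\ln h_\ell^*}M\le(1-\alpha)\kappa+(u(\alpha)-\delta)\ln(1-y)+o(1)=-(1-\alpha)I-g(\alpha)+O(\delta)+o(1),$$
where
$$g(\alpha)=u(\alpha)\ln\frac1{1-y}-(1-\alpha)\ln\frac1z .$$
Substituting $u(\alpha)=q(1-y)/(zy)$ and $1-\alpha=\ln y/\ln q$ gives
$$g(\alpha)=\frac qz\,\ln\frac1y\;\bigl(\psi(y)-\psi(q)\bigr),\qquad \psi(y):=\frac{-\ln(1-y)}{y}\cdot\frac{1-y}{-\ln y}.$$
The two factors of $\psi$ equal $\sum_{i\ge0}y^i/(i+1)$ and $\int_0^1y^t\,dt$. Both are positive and strictly increasing. Hence $g$ is bounded below by some $g_0>0$ on this compact range.

For small $\delta$ we conclude that $h^*_\ell/p\le e^{(\alpha I-g_0/2)M}$. Since $\nu$ is bounded below, $k\ln(N/k)\ge(I-o(1))M$. So (7) gives $\omega(\ell)\le2^k(k/N)^\ell\le e^{-(\alpha I-o(1))M}$. By (9), this range contributes $\nu^2e^{-\Omega(M)}$.

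Since $\ell_1\le\sqrt k$ for large $k$, the four estimates prove the lemma. ∎

### B.2 Proof of Lemma 4.6

We use the following result [Hal84, Theorem 1]. Let $A_1,\dots,A_N$ be i.i.d., and let $\xi$ be a symmetric kernel with $\mathbb E[\xi(A_1,A_2)\mid A_1]=0$ and variance $\sigma^2$. The kernel and the law may depend on $N$. Put $\zeta(A,A')=\mathbb E[\xi(A,A_3)\xi(A',A_3)]$. If
$$\frac{\mathbb E\zeta(A_1,A_2)^2+N^{-1}\mathbb E\xi(A_1,A_2)^4}{\sigma^4}\to0,$$
then $\sum_{i<j}\xi(A_i,A_j)\big/\bigl(\sigma\sqrt{\binom N2}\bigr)$ converges in law to $\mathcal N(0,1)$.

**Null law.** Let $v_i=\mathbf 1_{A_i}-(\Delta/M)\mathbf 1$, so that $\xi_{ij}=\langle v_i,v_j\rangle$. The vector $v_i$ has mean zero. Its covariance is $b$ times the projection onto $\mathbf 1^\perp$, where $b=\frac{\Delta(M-\Delta)}{M(M-1)}$. It follows that
$$\sigma^2=(M-1)b^2\sim\Delta^2/M,\qquad \zeta=b\,\xi,\qquad \mathbb E\xi^4\le\Delta^2\sigma^2 .$$
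Hall's ratio is $O(1/M+M/N)=o(1)$, which proves the first claim.

**Planted law.** Fix the planted set $S$. Let $V$ be the sum of $|A_i\cap A_j|$ over the pairs in $S$. Equivalently, $V=\sum_{t\in[M]}\binom{d_t}2$, where $d_t$ counts the planted items in test $t$. We show that $V/M\to z\lambda^2/2$ in probability.

For an upper bound, apply (3) with $\ell=2$, where $K=|A_1\cap A_2|$. We have $\mathbb ER(K)\to1$, and $R(K)\le R(1)=z+o(1)$ whenever $K\ge1$. Each planted pair thus has expected intersection at most $(z+o(1))\Delta^2/M$. Hence $\mathbb E_PV\le(z\lambda^2/2+o(1))M$.

For a lower bound, apply the concentration property to $\sum_t\min\{\binom{d_t}2,B\}$ and then let $B\to\infty$. Under $\mathcal B_k(\cdot\mid C_M)$, the variable $d_t$ converges in law to a $\mathrm{Poi}(x)$ variable $D$ conditioned to be positive, and $\mathbb E\binom D2=x^2/(2z)=z\lambda^2/2$. So $V/M\ge z\lambda^2/2-o_P(1)$. Since $V\ge0$, this and the bound on the mean prove the convergence.

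We now split $G$ according to the type of pair.

- Pairs inside $S$ have $\sum\xi_{ij}=V-\binom k2\Delta^2/M=-(q\lambda^2/2+o_P(1))M$. Since $\sigma\sqrt{\binom N2}\sim N\Delta/\sqrt{2M}$, they contribute $(1+o_P(1))\mu$.
- Pairs outside $S$ contribute an asymptotically standard normal term, by the null case and $N-k\sim N$.
- The sum over mixed pairs is $\sum_{i\notin S}\langle v_i,v\rangle$ with $v=\sum_{j\in S}v_j$. It has mean zero and variance $(N-k)\,b\,\mathbb E_P\|v\|^2\le Nb\,(k\Delta+2\mathbb E_PV)=O(N\Delta)$. After normalization the variance is $O(k/N)=o(1)$.

Adding the three parts proves the second claim. ∎

### B.3 Proof of Corollary 4.4

The set of positive tests has the same law under $P'$ and $Q'$. Its size $M$ has mean $m(1-(1-\Delta/m)^k)\sim m/2$. Changing the tests of one infected item changes $M$ by at most $\Delta$, so $\operatorname{Var}M\le k\Delta^2=o(m^2)$. We may therefore condition on a positive set of size $M\sim m/2$.

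An item *survives* if all its tests are positive. Put $\pi=\binom M\Delta/\binom m\Delta=2^{-(1+o(1))\Delta}$. The number $N$ of survivors has law $\mathrm{Bin}(n,\pi)$ under $Q'$ and $k+\mathrm{Bin}(n-k,\pi)$ under $P'$. Here $n\pi=n^{1-(1-\theta)c\ln^22+o(1)}$, so with high probability $(M,N)$ obeys the standard scaling.

Given $N$, the identities of the survivors and the tests of the other items have the same law under both hypotheses. Given all of these, the survivors form an instance with law $Q$ under $Q'$ and law $P$ under $P'$.

If $c>[1-2\theta]_+/((1-\theta)\ln^22)$, then $n\pi=o(k^2)$, and Chebyshev's inequality separates the two laws of $N$. If $c>1/\ln2$, the existence of a cover separates the hypotheses.

If $c<c^\sharp$, then $n\pi/k^2\to\infty$. Write $\mathrm{Bin}(n,\pi)$ as $\mathrm{Bin}(n-k,\pi)$ plus an independent shift in $\{0,\dots,k\}$. By unimodality, a unit shift moves $\mathrm{Bin}(n-k,\pi)$ by its largest atom in total variation, and this atom is $O((n\pi)^{-1/2})$. The two laws of $N$ are thus at distance $O(k/\sqrt{n\pi})=o(1)$. Since $c^\sharp\le c^*$, Corollary 4.2 shows that the conditional laws of the survivors are also at distance $o(1)$. ∎
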